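# How the Number of Groups Slows Down Fair Online Learning via Blackwell Approachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chzhen, Giraud and Stoltz (2021) model fair online learning as an approachability game whose sensitive context is hidden at decision time and has an unknown distribution. With $n$ non-sensitive contexts and $K$ groups, their strategy converges at rate $\sqrt{nK/T}$. We determine how far this can be improved. For a Player with $N\ge4$ actions and all $T\ge nK^3$, the minimax rate is, up to universal constants,
$$\sqrt{n/T}\;\bigl(K\min\{K,\ln N\}\bigr)^{1/4}.$$
For fixed $N$, the number of rounds needed to reach a small error thus grows as $\sqrt K$. When $N\ge K$ we cover all horizons: a second term $nK/T$ appears, and we match it up to a logarithm. The lower bounds use a Nature that is unaware of the sensitive context. When Nature is aware of it, we obtain a near-$T^{-1/2}$ rate that does not depend on $K$.

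## 1 Introduction

A decision maker who may not use a sensitive attribute can still be held to requirements that involve it. To meet them, she must learn something about the distribution of this attribute. Chzhen, Giraud and Stoltz [4] formalized this situation within the approachability theory of Blackwell [3]. They characterized the requirements that can be met, and gave a generic strategy that estimates the context distribution in total variation.

This estimation takes a number of rounds linear in the number $K$ of groups. Section 7 of [4] names the dependency on $K$ as a limitation and asks for better strategies when groups are numerous. We show that a generic strategy can replace $K$ by $\sqrt{K\ln N}$, and that no generic strategy can do better. The lower bound is the main contribution. It does not come from one hard estimation problem: Nature uses the Player's own sample to make her solve about $\sqrt K$ testing problems in a row, each from scratch.

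*Related works.* We know of no earlier published improvement of the general bound of [4], and of no lower bound for their protocol that grows with $K$. Gupta et al. [7] and Lee et al. [11] obtain logarithmic dependencies on the number of groups, but their learner sees the group before acting. Approachability in unknown games [12] and opportunistic approachability [13] treat other kinds of missing knowledge, with rates $T^{-1/4}$ and $T^{-1/3}$.

We borrow several ideas. Our first strategy builds on the reduction of approachability to online optimization [1, 15] and on delayed gradient steps [10]. Like [8], it corrects a surrogate distribution only along the queries that arise. Elder [5] used priors supported on error-correcting codes to create posterior uncertainty in adaptive data analysis, and we use such priors too. We also use the chain-rule averaging of correlation rounding [14], the change of measure of [2], and multilevel estimates in the spirit of [6].

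*Outline.* Section 2 defines the minimax problem. Section 3 gives the new strategy and Section 4 the lower bounds. Section 5 treats an aware Nature, and Section 6 lists what remains open. Proofs are in the appendices.

*Notation.* We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean norm. For a signed measure $W$ on a finite set, $W[f]=\sum_zW(z)f(z)$. Mutual information, denoted by $I$, is in nats. The symbols $\gtrsim$ and $\asymp$ hide universal constants only.

## 2 The cost of an unknown context distribution cast as a minimax problem

A *game* consists of:

- finite action sets $\mathcal A$ (Player) and $\mathcal B$ (Nature);
- finite sets $\mathcal X$ and $\mathcal S$ of non-sensitive and sensitive contexts;
- a payoff function $m:\mathcal A\times\mathcal B\times\mathcal X\times\mathcal S\to\mathbb R^d$ with $\|m\|\le1$;
- a closed convex target $\mathcal C\subseteq\mathbb R^d$.

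We set $n=|\mathcal X|$, $K=|\mathcal S|\ge2$ and $N=|\mathcal A|\ge2$. Nature's monitoring is either $G(x,s)=x$ (*unaware*) or $G(x,s)=(x,s)$ (*aware*). The Player knows the game and $G$, but not the distribution $\mathbf Q$ below.

> **Protocol 2.1** (from [4]). For $t=1,2,\dots$:
> 1. A fresh pair $z_t=(x_t,s_t)$ is drawn from $\mathbf Q$.
> 2. Knowing $x_t$, the Player draws $a_t$. Simultaneously, knowing $G(z_t)$, Nature draws $b_t$.
> 3. The Player is told $s_t$ and $m_t=m(a_t,b_t,z_t)$. Nature is told everything.
>
> The error $d_T$ is the Euclidean distance from $\bar m_T=\frac1T\sum_{t\le T}m_t$ to $\mathcal C$.

A *policy* is a family of mixed actions: $p=(p^x)$ for the Player, and $q=(q^{G(z)})$ for Nature. We call $\mathbf Q$ *feasible* if
$$\forall q\ \ \exists p:\qquad \int m\bigl(p^x,q^{G(z)},z\bigr)\,\mathrm d\mathbf Q(z)\in\mathcal C. \tag{1}$$
By Theorem 1 of [4], this is equivalent to the approachability of $\mathcal C$.

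**Definition 1.** The minimax rate is
$$\mathcal R_T=\sup_{\text{games}}\ \inf_{\text{Player}}\ \sup_{\mathbf Q\text{ feasible}}\ \sup_{\text{Nature}}\ \mathbb E[d_T].$$
The first supremum is over games with parameters $(n,K,N)$ that admit a feasible distribution. We write $\mathcal R_T^{\rm un}$ or $\mathcal R_T^{\rm aw}$ according to Nature's monitoring.

As in the bounds of [3, 4], neither $|\mathcal B|$ nor $d$ is restricted. The rate is non-decreasing in $K$ and $N$, since one may add groups of probability zero and duplicate actions. With empirical frequencies as estimators, Theorem 1 of [4] gives $\mathcal R_T=O(\sqrt{nK/T})$ for both monitorings.

**Summary table.** Throughout, we set
$$L=\min\{K,\ln N\},\qquad \varrho_T=\sqrt{n/T}\,(KL)^{1/4}.$$
Up to universal constants, our bounds on $\mathcal R_T$ are as follows.

| Nature | Regime | Lower bound | Upper bound |
|---|---|---|---|
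| unaware | $N\ge4$, $T\ge nK^3$ | $\varrho_T$ | $\varrho_T$ |
| unaware | $N\ge\max\{4,K\}$, $T\ge nK$ | $\varrho_T+\frac{nK}T$ | $\varrho_T+\frac{nK}T\ln\frac{2T}{nK}$ |
| aware | $T\ge\max\{2,n\}$ | $\sqrt{n/T}$ | $\ln T\,\sqrt{nN\ln(NT)/T}$ |

## 3 Approachability faster than estimation in total variation

Let $\mathcal C_1$ be the intersection of $\mathcal C$ with the unit ball, and let $h(\lambda)=\max_{c\in\mathcal C_1}\langle\lambda,c\rangle$. Condition (1) also holds with $\mathcal C_1$ in place of $\mathcal C$.

**Choice of directions.** The Player picks $\lambda_t$ in the unit ball by projected online gradient ascent, with steps $1/\sqrt t$, on the concave $2$-Lipschitz functions $\lambda\mapsto\langle\lambda,m_t\rangle-h(\lambda)$. The regret is at most $6\sqrt T$ [9, Theorem 3.1]. The distance from $v$ to $\mathcal C_1$ equals $\max_{\|\lambda\|\le1}\{\langle\lambda,v\rangle-h(\lambda)\}$, so
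$$T\,d_T\le6\sqrt T+\sum_{t\le T}\bigl(\langle\lambda_t,m_t\rangle-h(\lambda_t)\bigr). \tag{2}$$

**Approachability strategy.** The first $nK$ rounds are played arbitrarily. The others form epochs $\{\tau+1,\dots,2\tau\}$, for $\tau=nK,2nK,4nK,\dots$ In each epoch, set
$$D=\bigl\lceil\tau\sqrt{L/K}\bigr\rceil\le\tau,\qquad \eta=\frac1{2\tau}\sqrt{\frac{nK}{nK+2D}}.$$
The Player keeps a non-negative measure $W_t$ on $\mathcal X\times\mathcal S$, with $W_{\tau+1}$ the empirical distribution of $z_1,\dots,z_\tau$. Each round $t$ gives rise to three operations.

1. *Play.* She computes a saddle point $(p_t,\hat q_t)$ of $(p,q)\mapsto\sum_zW_t(z)\langle\lambda_t,m(p^x,q^{G(z)},z)\rangle$, where $p$ minimizes, and plays $p_t$.
2. *Audit.* For $\pi:\mathcal X\to\mathcal A$, let $g_t^\pi(z)=\langle\lambda_t,m(\pi(x),\hat q_t^{G(z)},z)\rangle$. Once $z_t,\dots,z_{t+D-1}$ are known, she denotes by $g_t$ a function $g_t^\pi$ with smallest average on these $D$ points.
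3. *Correct.* With the convention $g_{t-D}=0$ if $t-D\le\tau$, she sets
$$W_{t+1}=\Bigl(W_t+\eta\bigl(\langle\lambda_t,m_t\rangle-g_{t-D}(z_t)\bigr)\,\delta_{z_t}\Bigr)_+ .$$

If a round goes badly, then $W_t$ misjudges either the actual play or the audited alternative. The correction then moves $W_t$ towards $\mathbf Q$ on average. As $W_t$ starts close to $\mathbf Q$, this cannot happen often.

**Theorem 1.** *For both monitorings, all feasible $\mathbf Q$, all strategies of Nature and all $T\ge nK$, this strategy satisfies*
$$\mathbb E[d_T]\le27\,\varrho_T+8\,\frac{nK}T\log_2\frac{2T}{nK}.$$

The proof is in Appendix A. The strategy uses neither $T$ nor the actions $b_t$.

## 4 Nature's unawareness: matching lower bounds

**Theorem 2.** *Let $N\ge4$.*

1. *If $T\ge nK^3$, then $\mathcal R_T^{\rm un}\asymp\varrho_T$.*
2. *If $N\ge K$, then $\mathcal R_T^{\rm un}\gtrsim\min\{1,\ \varrho_T+nK/T\}$ for all $T\ge1$.*

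For large $T$, the rate of [4] is therefore optimal exactly when $\ln N\gtrsim K$. Otherwise it is too large by a factor of order $(K/\ln N)^{1/4}$.

The theorem rests on two constructions, detailed in Appendix B.

**Proposition 1 (successive tests).** *Let $k$ be a power of two and $\ell\ge1$ an integer, with $K\ge2^{12}\ell k^2$. Assume that either*

*(a) $N\ge k2^\ell$ and $T\ge2n\ell k^3$, or*

*(b) $N\ge2^{\ell+1}$ and $T\ge2n\ell k^6$.*

*Then $\mathcal R_T^{\rm un}\gtrsim\sqrt{n\ell k/T}$. This holds even if the Player is told $b_t$ after each round.*

Here is the idea when $n=\ell=1$. The distribution hides $k$ codewords, each with amplitude $\varepsilon\asymp\sqrt{k/T}$. The whole sample carries about $k$ nats on each of them, so codewords of length proportional to $k$ cannot be decoded. This takes $K\asymp k^2$ groups.

In phase $j$, Nature shows either the $j$-th codeword or a decoy drawn from the posterior, and the Player must say which. Past data are useless for this question, and the phase is too short to settle it with new data.

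The difficulty is to satisfy (1) at the same time. Nature may mix questions, whereas a mixed action answers only one. We resolve this with a side bet on future phases. It has zero mean in actual play, but in (1) it pays for all questions except the last.

**Proposition 2 (hidden best action).** *If $N\ge K\ge2^{12}$, then $\mathcal R_T^{\rm un}\gtrsim\min\{1,nK/T\}$, already for $d=1$.*

## 5 Nature's awareness: no dependency on the number of groups

An aware Nature is a stronger opponent, but (1) is then a stronger promise. The second effect dominates.

**Theorem 3.** *For all $K$ and all $T\ge2$,*
$$\mathcal R_T^{\rm aw}\le17\,\lceil\log_2T\rceil\sqrt{\frac{nN\ln(NT+1)}T}.$$

Take for instance $n=1$, $N=4$ and $T=K^3$. The minimax rate is of order $T^{-5/12}$ against an unaware Nature. Against an aware one it is $T^{-1/2}$, up to logarithms.

The reason is that an aware Nature best-responds separately at each $z$. The function whose mean must be estimated is then Lipschitz in the direction $\lambda$, pointwise in $z$. Appendix C estimates its increments at every time scale on fresh data.

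## 6 Limitations and open questions

Our lower bounds concern generic strategies. The hard games depend on $T$, and specific criteria such as group-wise calibration may be easier. These games also give Nature exponentially many actions, and the one in Proposition 1 has exponential dimension.

For an unaware Nature, we leave open the logarithm in the second term of Theorem 1, the cases $N\in\{2,3\}$, and horizons $T<nK^3$ when $N<K$. For an aware Nature, we do not know whether $N$ can be replaced by $\ln N$ in Theorem 3.

## References

[1] J. Abernethy, P. Bartlett, E. Hazan. Blackwell approachability and no-regret learning are equivalent. *COLT*, 2011.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[3] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[4] E. Chzhen, C. Giraud, G. Stoltz. A unified approach to fair online learning via Blackwell approachability. *NeurIPS*, 2021. arXiv:2106.12242.

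[5] S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.

[6] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

[7] V. Gupta, C. Jung, G. Noarov, M. Pai, A. Roth. Online multivalid learning: means, moments, and prediction intervals. *ITCS*, 2022.

[8] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

[9] E. Hazan. *Introduction to Online Convex Optimization*. 2nd edition, MIT Press, 2022.

[10] J. Langford, A. Smola, M. Zinkevich. Slow learners are fast. *NeurIPS*, 2009.

[11] D. Lee, G. Noarov, M. Pai, A. Roth. Online minimax multiobjective optimization: multicalibeating and other applications. arXiv:2108.03837, 2021.

[12] S. Mannor, V. Perchet, G. Stoltz. Approachability in unknown games: online learning meets multi-objective optimization. *COLT*, 2014. arXiv:1402.2043.

[13] T. Marinov, M. Mohri, P. Okoroafor, J. Schneider, J. Zimmert. Efficient opportunistic approachability. arXiv:2602.21328, 2026.

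[14] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[15] N. Shimkin. An online convex optimization approach to Blackwell's approachability. *JMLR*, 2016.

---

# Supplementary Material

We use the following textbook facts.

**(F1)** Let $\mathcal F$ be a finite class of functions bounded by $B$ in absolute value, and $\hat{\mathbf Q}$ the empirical distribution of $\nu$ independent draws from $\mathbf Q$. Then $\mathbb E\max_{f\in\mathcal F}(\mathbf Q-\hat{\mathbf Q})[f]\le B\sqrt{2\ln|\mathcal F|/\nu}$. Also, $\mathbb E\|\mathbf Q-\hat{\mathbf Q}\|_1^2\le\mathbb E\,\chi^2(\hat{\mathbf Q},\mathbf Q)\le nK/\nu$.

**(F2)** If $Z$ consists of at most $T$ independent draws from $\mathbf Q_\zeta$, then $I(\zeta;Z)\le T\max_\zeta\chi^2(\mathbf Q_\zeta,\mathbf U)$, where $\mathbf U$ is uniform. For independent $\theta_c$, one has $\sum_cI(\theta_c;V)\le I((\theta_c)_c;V)$.

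**(F3)** (Pinsker.) If $\theta$ is a uniform sign and $|g|\le1$, then $\mathbb E[\theta\,g(V)]\le\sqrt{2I(\theta;V)}$.

**(F4)** (Fano.) If $\zeta$ is uniform on $\mathcal W$ and $\zeta'$ is independent of $\zeta$ given $V$, then $\mathbb P(\zeta'=\zeta)\le(I(\zeta;V)+\ln2)/\ln|\mathcal W|$.

## A Proofs for Section 3

*Proof of Theorem 1.* Fix an epoch and let $T'=\min\{2\tau,T\}$. Sums below range over $\tau<t\le T'$. The analysis uses $g_t$ for all such $t$, even if its audit ends after round $T'$.

Let $q_t$ be Nature's policy and $f_t(z)=\langle\lambda_t,m(p_t^x,q_t^{G(z)},z)\rangle$. Given the past and $z_t$, the mean of $\langle\lambda_t,m_t\rangle$ is $f_t(z_t)$.

**Part I: One round.** The saddle-point property gives $W_t[f_t]\le W_t[g_t^\pi]$ for every $\pi$. Hence
$$\mathbf Q[f_t]\le\mathbf Q[g_t]+(\mathbf Q-W_t)[f_t-g_t]. \tag{3}$$
By (1) applied to $\hat q_t$, and by linearity in $p$, some $\pi^\star$ satisfies $\mathbf Q[g_t^{\pi^\star}]\le h(\lambda_t)$. If $\hat{\mathbf Q}$ is the empirical distribution of the audit sample, then
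$$\mathbf Q[g_t]-\mathbf Q[g_t^{\pi^\star}]\le\max_\pi(\mathbf Q-\hat{\mathbf Q})[g_t^\pi]+(\hat{\mathbf Q}-\mathbf Q)[g_t^{\pi^\star}].$$
The $N^n$ functions $g_t^\pi$ and the policy $\pi^\star$ are determined before that sample is drawn. So the last term is centered, and the two bounds of (F1) give
$$\mathbb E\bigl[\mathbf Q[g_t]-h(\lambda_t)\bigr]\le\sqrt{2nL/D}. \tag{4}$$

**Part II: The corrections.** Almost surely, $W_t$ vanishes outside the support of $\mathbf Q$. Summing over this support, set $\Phi_t=\sum_z(W_t(z)-\mathbf Q(z))^2/\mathbf Q(z)$. By (F1), $\mathbb E\Phi_{\tau+1}\le nK/\tau$.

Taking positive parts cannot increase $\Phi$. The function $g_{t-D}$ is known before round $t$. Coordinate $z$ is updated with probability $\mathbf Q(z)$, which cancels its weight in $\Phi_t$. Therefore
$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-2\eta\,\mathbb E(\mathbf Q-W_t)[f_t-g_{t-D}]+4\eta^2nK,$$
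and so
$$\sum_t\mathbb E(\mathbf Q-W_t)[f_t-g_{t-D}]\le\frac{nK}{2\eta\tau}+2\eta\tau\,nK. \tag{5}$$

**Part III: The delay.** Reindexing gives
$$\sum_t(\mathbf Q-W_t)[g_{t-D}-g_t]=\sum_{t\le T'-D}(W_t-W_{t+D})[g_t]-\sum_{t>T'-D}(\mathbf Q-W_t)[g_t].$$
Each step moves $W_t$ by at most $2\eta$ in $\ell_1$ norm. The right-hand side is thus at most $2\eta D\tau+D(\|\mathbf Q-W_{\tau+1}\|_1+2\eta\tau)$. By (F1) and $D\le\tau$, its expectation is at most $4\eta\tau D+\sqrt{nKD}$.

Together with (3)–(5), this bounds the expected contribution of the epoch to the sum in (2) by
$$\tau\sqrt{\frac{2nL}D}+\frac{nK}{2\eta\tau}+2\eta\tau(nK+2D)+\sqrt{nKD}\ \le\ \tau\sqrt{\frac{2nL}D}+2nK+4\sqrt{nKD}.$$
By the choice of $D$, this is at most $6\sqrt{n\tau}\,(KL)^{1/4}+6nK$.

The initial rounds contribute at most $2nK$. There are at most $\lceil\log_2(T/(nK))\rceil$ epochs, and their values of $\sqrt\tau$ sum to at most $3.5\sqrt T$. Since $KL\ge1$, the theorem follows from (2). ∎

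## B Proofs for Section 4

### B.1 Two lemmas

**Lemma 1 (Gilbert–Varshamov).** *For every $r\ge1$ there is a code $\mathcal W\subseteq\{\pm1\}^r$ with $|\mathcal W|\ge\frac12e^{r/32}$ and $|\langle w,w'\rangle|\le r/4$ for distinct $w,w'\in\mathcal W$.*

*Proof.* Pick words greedily. By Hoeffding's inequality, each word rules out a fraction at most $2e^{-r/32}$ of the cube. ∎

The second lemma builds the side bet. The bit $\xi_j$ will indicate whether phase $j$ takes place.

**Lemma 2.** *Let $k\ge1$, and let either (a) $P=1$ and $\mathcal Y=[k]$, or (b) $P=k$ and $\mathcal Y=\{0,k\}$. There exist a random $\xi\in\{0,1\}^k$ with support $\Xi$, functions $\beta_1,\dots,\beta_k$ on $\mathcal Y\times\Xi$, and distributions $y_1,\dots,y_k$ on $\mathcal Y$ with the following properties, where $\beta_j$ is extended linearly to distributions.*

1. *$\mathbb E\sum_j\xi_j\ge k/2$, and $\mathbb E[\beta_j(y,\xi)\mid\xi_1,\dots,\xi_j]=0$ for all $j$ and $y$.*
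2. *On $\Xi$, $\beta_J(y_J,\cdot)=0$, and $\beta_j(y_J,\cdot)\ge-P$ for $j>J$.*
3. *If a distribution $\pi$ on $\Xi$ has $\pi(\xi_J=1)\ge1-\frac1{4P}$, then $\mathbb E_\pi\beta_j(y_J,\xi)\ge\frac12$ for all $j<J$.*
4. *$\beta_j(y,\cdot)$ is affine, and the absolute values of its coefficients, constant included, sum to at most $3P^2$.*

*Proof.* (a) Take independent fair bits, $\beta_j(y,\xi)=\mathbb I\{y>j\}(2\xi_y-1)$ and $y_J=\delta_J$. The four properties are immediate.

(b) Take $\kappa$ uniform on $[k]$, set $\xi_j=\mathbb I\{j\le\kappa\}$ and $\xi_{k+1}=0$, and let $y_J$ have mean $J$. Define
$$\beta_j(y,\xi)=(y-j)\bigl((k-j+1)\xi_{j+1}-(k-j)\xi_j\bigr).$$
Property 4 is clear. The second factor equals $1$ if $\kappa>j$, equals $-(k-j)$ if $\kappa=j$, and vanishes if $\kappa<j$. It is therefore conditionally centered and at most $1$, which gives properties 1 and 2. In property 3, its $\pi$-mean is at least $1-\frac1{4k}-\frac{k-1}{4k}=\frac34$, while $J-j\ge1$. ∎

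### B.2 Proof of Proposition 1

Use the case of Lemma 2 that matches the assumption. Let $r=2^{11}k$ and take $\mathcal W$ from Lemma 1, so that $\ln|\mathcal W|\ge32k$. Set
$$M=n\ell,\qquad\varepsilon^2=2^{-11}Mk/T.$$
In both cases, $T\ge2k$, $\varepsilon k\le1$ and $\varepsilon P^2\sqrt k\le1$.

**Part I: The distributions.** Groups are tuples $s=(l,i,i',\sigma)\in[\ell]\times[k]\times[r]\times\{\pm1\}$. There are at most $K$ of them. The *cell* of $(x,s)$ is $c=(x,l)$, so there are $M$ cells.

Let $H$ be a $k\times k$ Hadamard matrix. For $j\in[k]$ and $w\in\mathcal W$, put $\phi_{j,w}(s)=\sigma H_{j,i}\,w_{i'}$. A *secret* $\zeta$ consists of one codeword $\zeta_c^j$ for each $j\in[k]$ and each cell $c$. It defines
$$\mathbf Q_\zeta(x,s)=\frac1{2Mkr}\Bigl(1+\varepsilon\sum_{j=1}^k\phi_{j,\zeta_c^j}(s)\Bigr).$$
This is a probability distribution under which the cell is uniform. The rows of $H$ are orthogonal, so
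$$\mathbb E_{\mathbf Q_\zeta}[\phi_{j,w}\mid c]=\varepsilon\,\langle w,\zeta_c^j\rangle/r,\qquad\chi^2(\mathbf Q_\zeta,\mathbf U)=k\varepsilon^2. \tag{6}$$

**Part II: The game.** The Player's actions are $a=(g,y)\in\{\pm1\}^\ell\times\mathcal Y$, made of $\ell$ answers and a bet. There are at most $N$ of them. Nature either idles, with payoff $0$, or asks a *question* $b=(j,w)\in[k]\times\mathcal W^M$.

A *script* is a tuple $\omega=(\xi,w^1,\dots,w^k)\in\Xi\times(\mathcal W^M)^k$. For a question $b=(j,w)$, define
$$u_\omega(a,b,x,s)=\underbrace{\frac\varepsilon4-g_l\Bigl(\phi_{j,w_c}(s)-\frac\varepsilon2\Bigr)}_{\text{test loss}}-\varepsilon\underbrace{\Bigl(2\beta_j(y,\xi)+12P^2\bigl(1-\xi_j\mathbb I\{w^j=w\}\bigr)\Bigr)}_{\text{bonus}}.$$
Set $u_\omega=0$ when Nature idles.

We realize all the $u_\omega$ by one vector payoff. By property 4 of Lemma 2,
$$u_\omega=\alpha_0+\langle\alpha,\xi\rangle+12\varepsilon P^2\,\xi_j\mathbb I\{w^j=w\},$$
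where $\alpha_0\in\mathbb R$ and $\alpha\in\mathbb R^k$ depend only on $(a,b,x,s)$. They satisfy $|\alpha_0|+\sqrt k\|\alpha\|_1\le2+18\varepsilon P^2\sqrt k$. Let $(e_b)$ be an orthonormal family indexed by questions, and set
$$m=\frac1{32}\bigl(\alpha_0,\ \sqrt k\,\alpha,\ 12\varepsilon P^2\sqrt k\,e_b\bigr),\qquad\lambda_\omega=\Bigl(1,\ \frac\xi{\sqrt k},\ \frac1{\sqrt k}\sum_j\xi_j\,e_{(j,w^j)}\Bigr).$$
Then $\|m\|\le1$, $\|\lambda_\omega\|\le2$ and $\langle\lambda_\omega,m\rangle=u_\omega/32$.

The target is $\mathcal C=\{v:\langle\lambda_\omega,v\rangle\le0\text{ for all }\omega\}$. For every script, even one chosen after the play,
$$d_T\ge\frac1{64\,T}\sum_{t\le T}u_\omega(a_t,b_t,z_t). \tag{7}$$

**Part III: Every $\mathbf Q_\zeta$ is feasible.** Fix $\zeta$ and $x$, and let $\bar u_\omega(a,b)$ be the mean of $u_\omega$ given $x$. We claim that for every distribution $\pi$ over scripts, some mixed action $p$ satisfies $\mathbb E_\pi\bar u_\omega(p,b)\le0$ for all $b$.

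This claim suffices. For any mixed action $q$, the minimax theorem then gives
$$\min_p\max_\omega\bar u_\omega(p,q)=\max_\pi\min_p\mathbb E_\pi\bar u_\omega(p,q)\le0,$$
and averaging over $x$ yields (1).

By (6), the mean test loss of a question $(j,w)$ in cell $c$ is
$$\varepsilon\bigl(\tfrac14-g_l\,\mu_c\bigr),\qquad\text{where }\mu_c=\langle w_c,\zeta_c^j\rangle/r-\tfrac12. \tag{8}$$
Here $\mu_c=\frac12$ if $w_c=\zeta_c^j$, and $\mu_c\in[-\frac34,-\frac14]$ otherwise. So (8) is always at most $\varepsilon$. It is non-positive for the *correct* answer $g_l=\operatorname{sign}\mu_c$.

Call $(j,w)$ *likely* if $\pi(\xi_j=1,\,w^j=w)>1-\frac1{4P}$. Each $j$ has at most one likely question. Let $b^\star$ be the likely question with the largest index, and let $J$ be this index. The mixed action $p$ answers $b^\star$ correctly in all cells $(x,l)$ and bets according to $y_J$. If no question is likely, take $J=1$ and arbitrary answers.

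Idling gives $0$. For a question $b=(j,w)$ there are three cases.

- If $b=b^\star$, the mean test loss is non-positive, and the bonus is non-negative by property 2.
- If $j<J$, the $\pi$-mean of the bonus is at least $1$ by property 3.
- Otherwise $j\ge J$ and $b$ is not likely. By property 2, the $\pi$-mean of the bonus is at least $-2P+3P\ge1$.

In each case $\mathbb E_\pi\bar u_\omega(p,b)\le0$, as claimed.

**Part IV: Nature's strategy.** Draw $\zeta$ uniformly. Cut the first rounds into $2k$ blocks of length $\lfloor T/(2k)\rfloor$, and let $Z_e$ be the contexts drawn in block $e$. Put $I_{j,e}=I(\zeta^j;Z_e\mid\zeta^{<j},Z_{<e})$. The chain rule, (F2) and (6) give
$$\sum_{j,e}I_{j,e}=I(\zeta;Z_1,\dots,Z_{2k})\le Tk\varepsilon^2=2^{-11}Mk^2. \tag{9}$$
The $k$ diagonals $\{(j,j+o):j\in[k]\}$, for $0\le o<k$, are disjoint. So some deterministic offset $o$ satisfies
$$\sum_jI_{j,j+o}\le2^{-11}Mk. \tag{10}$$

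*Phase* $j$ is block $j+o$. Let $\mathcal G_j=(\zeta^{<j},Z_{<j+o})$. At the start of phase $j$, Nature draws for each cell $c$, with fresh independent seeds:

- a *decoy* $\tilde\zeta_c^j$, from the conditional law of $\zeta_c^j$ given $\mathcal G_j$;
- a uniform sign $\theta_c^j$.

It sets $w_c^j=\zeta_c^j$ if $\theta_c^j=1$, and $w_c^j=\tilde\zeta_c^j$ otherwise.

Nature also draws $\xi$ as in Lemma 2, independently of everything else. It asks $(j,w^j)$ throughout phase $j$ if $\xi_j=1$, and idles at all other times. This uses only past contexts, as the protocol allows. From now on, $\omega=(\xi,w^1,\dots,w^k)$.

**Part V: The Player cannot answer.** The likelihood of the sample factorizes over cells, so the $\zeta_c^j$ are independent across $c$ given $\mathcal G_j$. Replacing some of them by decoys leaves their joint conditional law unchanged. Hence $\theta^j$ is independent of $(\mathcal G_j,w^j)$.

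With $V_j=(\mathcal G_j,w^j,Z_{j+o})$, it follows that
$$\sum_cI(\theta_c^j;V_j)\le I(\theta^j;Z_{j+o}\mid\mathcal G_j,w^j)\le I(\theta^j,w^j,\zeta^j;Z_{j+o}\mid\mathcal G_j)=I_{j,j+o}.$$
The equality holds because $(\theta^j,w^j)$ is independent of $Z_{j+o}$ given $(\mathcal G_j,\zeta^j)$. By (10) and Jensen's inequality,
$$\frac1{Mk}\sum_{j,c}\sqrt{2I(\theta_c^j;V_j)}\le\frac1{32}. \tag{11}$$

Next, $\sum_cI(\zeta_c^j;\mathcal G_j)\le I(\zeta^j;\mathcal G_j)\le\sum_eI_{j,e}$. So (F4) and (9) show that decoys rarely equal the truth:
$$\frac1{Mk}\sum_{j,c}\mathbb P\bigl(\tilde\zeta_c^j=\zeta_c^j\bigr)\le\frac{2^{-11}k+\ln2}{32k}\le\frac1{32}. \tag{12}$$

Fix a strategy of the Player and a round $t$ of phase $j$. Her bet is a function of $\xi_1,\dots,\xi_j$ and of variables jointly independent of $\xi$. By property 1, the term $\xi_j\beta_j$ has mean zero. The rest of the bonus vanishes when $\xi_j=1$, since Nature follows the script.

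Let $\bar g_c\in[-1,1]$ be the mean of $g_l$ under $p_t^x$, for $c=(x,l)$. By (8),
$$\mathbb E\,u_\omega(a_t,b_t,z_t)=\frac\varepsilon M\sum_c\mathbb E\bigl[\xi_j\bigl(\tfrac14-\bar g_c\,\mu_c\bigr)\bigr].$$
Lemma 1 gives
$$\bigl|\mu_c-\theta_c^j/2\bigr|\le\mathbb I\{\theta_c^j=-1\}\Bigl(\tfrac14+\mathbb I\{\tilde\zeta_c^j=\zeta_c^j\}\Bigr).$$

Even if Nature's past actions are revealed, $\xi_j\bar g_c$ is a function of $V_j$, of $\xi$, of the Player's seeds, and of Nature's seeds from earlier phases. The last three are jointly independent of $(\theta^j,V_j)$. So (F3) gives $\mathbb E[\xi_j\bar g_c\theta_c^j]\le\sqrt{2I(\theta_c^j;V_j)}$. As $\theta_c^j$ is independent of $(\xi,\zeta,\tilde\zeta_c^j)$, we obtain
$$\mathbb E\,u_\omega(a_t,b_t,z_t)\ge\frac\varepsilon M\sum_c\Bigl(\frac{\mathbb E\xi_j}8-\frac12\sqrt{2I(\theta_c^j;V_j)}-\frac12\,\mathbb P\bigl(\tilde\zeta_c^j=\zeta_c^j\bigr)\Bigr).$$

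By property 1, (11) and (12), the right-hand side averages over $j$ to at least $\varepsilon(\frac1{16}-\frac1{64}-\frac1{64})=\varepsilon/32$. The phases have equal lengths and cover at least $T/4$ rounds. Hence (7) gives $\mathbb E[d_T]\ge2^{-13}\varepsilon$.

This is an average over $\zeta$, so it holds for some $\mathbf Q_\zeta$, which is feasible by Part III. ∎

### B.3 Proof of Proposition 2

**Part I: The game.** Let $r=2\lfloor K/4\rfloor$, take $\mathcal W$ from Lemma 1, and set $\rho^2=2^{-12}\min\{1,nK/T\}$. Groups are pairs $(i,\sigma)\in[r]\times\{\pm1\}$. For $\zeta\in\mathcal W^{\mathcal X}$, let
$$\mathbf Q_\zeta(x,i,\sigma)=\frac{1+\rho\,\sigma\,\zeta_{x,i}}{2nr}.$$

The game depends on a map $\psi:\mathcal W\to\mathcal A$. Let $\mathcal V$ consist of the eight numbers $\pm(1\pm\rho)$ and $\pm(1\pm\rho/2)$. Nature's action set is $\mathcal V\cup\mathcal W$, the target is $(-\infty,0]$, and
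$$m(a,v,x,s)=(-1)^iv,\qquad m(a,w,x,s)=\sigma w_i-\frac\rho2\bigl(1+\mathbb I\{a=\psi(w)\}\bigr).$$
Payoffs are divided by $2$ at the end, to ensure $|m|\le1$.

Each $\mathbf Q_\zeta$ is feasible. Indeed, in context $x$, the action $\psi(\zeta_x)$ has mean payoff $0$ against every $v$ and against $\zeta_x$. Against any other codeword, its mean payoff is at most $\rho/4-\rho/2$.

Draw $\psi$ and $\zeta$ uniformly and independently. The Player's strategy may depend on $\psi$. At each round, Nature plays $\zeta_{x_t}$ with probability $\rho$, and a uniform element of $\mathcal V$ otherwise. Then
$$\mathbb E[m_t]=\frac{\rho^2}2\Bigl(1-\frac1n\sum_x\mathbb E\bigl[p_t^x(\psi(\zeta_x))\bigr]\Bigr). \tag{13}$$

**Part II: A reference experiment.** Fix $x$. Let $\mathbb P_0$ be the law of $\psi$, $\zeta$ and the Player's history when the indicator is dropped from the payoff at rounds with $x_t=x$.

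Let $O_t=(s_t,m_t)$ if $x_t=x$, and $O_t=*$ otherwise. Under $\mathbb P_0$, the $O_t$ are i.i.d. given $(\psi,\zeta)$, with a law that depends only on $\zeta_x$. No other factor of the likelihood of the history involves $\zeta_x$. So the posterior $\mu$ of $\zeta_x$, given $\psi$, the other codewords and the whole history, is a function of $(O_t)_{t\le T}$. In particular, $\mu$ is independent of $\psi$.

Let $\Lambda_w$ be the likelihood ratio of $(O_t)_{t\le T}$ under $\zeta_x=w$, relative to the law $\mathbb P_{\rm u}$ under which $(s_t,m_t)$ is uniform when $x_t=x$. Given $s_t$, the payoff is a point mass with probability $\rho$ and uniform on eight values otherwise. Since $(1+\rho^2)(1+7\rho^2)\le1+15\rho^2$, we get
$$\mathbb E_{\rm u}\Lambda_w^2\le(1+15\rho^2/n)^T\le e^{15K/4096}.$$
Use $\max_w\Lambda_w\le(\sum_w\Lambda_w^2)^{1/2}$, together with $r\ge K/2-2$ and $K\ge2^{12}$. This gives
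$$\mathbb E_0\max_w\mu(w)=\frac{\mathbb E_{\rm u}\max_w\Lambda_w}{|\mathcal W|}\le\sqrt{\frac{e^{15K/4096}}{|\mathcal W|}}\le2e^{-K/200}\le\frac1{K^2}.$$

Given $\mu$, each mass $\mu(\psi^{-1}(a))$ has mean $1/N$. The variances of these masses sum to at most $\sum_w\mu(w)^2\le\max_w\mu(w)$. Hence
$$\mathbb E_0\bigl[p_t^x(\psi(\zeta_x))\bigr]\le\mathbb E_0\max_a\mu(\psi^{-1}(a))\le\frac1N+\frac1K\le\frac2K.$$

**Part III: Change of measure.** The two experiments differ only when $x_t=x$ and $a_t=\psi(\zeta_x)$. The two conditional laws of $m_t$ then differ by $\rho$ at two points, and give every point mass at least $1/16$. Their Kullback–Leibler divergence is thus at most their $\chi^2$ divergence, which is at most $32\rho^2$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0,\mathbb P)\le\frac Tn\cdot\frac2K\cdot32\rho^2\le\frac1{64}.$$
Pinsker's inequality yields $\mathbb E[p_t^x(\psi(\zeta_x))]\le1/2$. By (13), $\mathbb E[d_T]\ge\rho^2/8$ after rescaling.

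This holds on average over $\psi$, whichever strategy is attached to each $\psi$. So for some $\psi$ it holds against all strategies, on average over $\zeta$. ∎

### B.4 Proof of Theorem 2

**Few groups.** Let $\mathcal A=\mathcal S=\{\pm1\}$, let $\mathcal B$ be a singleton, and let $\mathcal C=(-\infty,0]$. Set $\varepsilon=\min\{1,\sqrt{n/(8T)}\}$ and $m=(\varepsilon-as)/2$.

For $\theta\in\{\pm1\}^{\mathcal X}$, the distribution $\mathbf Q_\theta(x,s)=(1+\varepsilon\theta_xs)/(2n)$ is feasible, by playing $\theta_x$ in context $x$. For uniform $\theta$, (F2) and (F3) give $\mathbb E[a_t\theta_{x_t}]\le\sqrt{2T\varepsilon^2/n}\le1/2$. Thus $\mathcal R_T\ge\varepsilon/4$ for both monitorings.

This proves the lower bounds of the theorem when $K<2^{12}$, as well as the last lower bound of the summary table.

**Many groups.** For $K\ge2^{12}$, let $\ell=\min\{\lfloor\frac12\log_2N\rfloor,\lfloor2^{-12}K\rfloor\}\ge1$. Let $k$ be the largest power of two with $2^{12}\ell k^2\le K$. Then $\ell\asymp L$ and $\ell k\asymp\sqrt{KL}$, so that $\sqrt{n\ell k/T}\asymp\varrho_T$.

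*Item 1.* We have $2^{\ell+1}\le2\sqrt N\le N$ and $2\ell k^6\le K^3$. Case (b) of Proposition 1 gives the lower bound. For the upper bound, let $u=T/(nK)\ge K^2$. The second term of Theorem 1 is $O(u^{-3/4})$, and $u^{-3/4}\le(uK)^{-1/2}=\sqrt{n/T}$. This last argument holds for every $K$.

*Item 2.* Proposition 2 gives the term $\min\{1,nK/T\}$. If $T\ge2n\ell k^3$, case (a) of Proposition 1 gives the term $\varrho_T$, since $k2^\ell\le\sqrt{KN}\le N$. If $T<2n\ell k^3$, then $\sqrt{n\ell k/T}\le\sqrt2\,n\ell k^2/T\le nK/T$, and Proposition 2 suffices. ∎

## C Proofs for Section 5

*Proof of Theorem 3.* Let $f(p,\lambda,z)=\max_b\langle\lambda,m(p^x,b,z)\rangle$ and $F(p,\lambda)=\mathbf Q[f(p,\lambda,\cdot)]$. The function $f$ is $1$-Lipschitz in $\lambda$ and vanishes at $\lambda=0$. As Nature is aware, (1) and the minimax theorem give $\min_pF(p,\lambda)\le h(\lambda)$.

Let $\Pi$ be the set of policies whose probabilities are multiples of $1/(NT)$. Rounding shows that
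$$\min_{p\in\Pi}F(p,\lambda)\le h(\lambda)+\|\lambda\|/T. \tag{14}$$
Set $\Lambda=\ln(2|\Pi|)$, so that $1\le\Lambda\le2nN\ln(NT+1)$.

**Part I: The directions.** Let $R=\lceil\log_2T\rceil$. In this proof, $J$ ranges over the dyadic subintervals of $[2^R]$ of length $2^e$ with $e\ge1$. The left and right halves of $J$ are $J^-$ and $J^+$, and its weight is $\gamma_J=2-e/R\in[1,2]$.

Write $V_S=\sum_{t\in S}v_t$ for any interval $S$, and define recursively
$$\lambda_t=\sum_{J:\,t\in J^+}\gamma_JV_{J^-},\qquad c_t\in\operatorname*{argmax}_{c\in\mathcal C_1}\langle\lambda_t,c\rangle,\qquad v_t=m_t-c_t,$$
with $v_t=0$ for $t>T$. Then $\|v_t\|\le2$ and $\|\lambda_t\|\le4T$.

Let $E_e$ be the sum of $\|V_S\|^2$ over the dyadic intervals $S$ of length $2^e$. We have $E_0\le4T$, and $T^2d_T^2\le E_R$ by convexity of $\mathcal C_1$. Summing the identities $2\langle V_{J^-},V_{J^+}\rangle=\|V_J\|^2-\|V_{J^-}\|^2-\|V_{J^+}\|^2$ with weights $\gamma_J$ gives
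$$E_R+\frac1R\sum_{e=0}^{R-1}E_e=2E_0+2\sum_{t\le T}\langle\lambda_t,v_t\rangle. \tag{15}$$
The second term on the left will absorb the estimation errors.

**Part II: The policies.** Let $\lambda'_J=\sum_{J':\,J\subseteq(J')^+}\gamma_{J'}V_{(J')^-}$, and put
$$\Delta_J(p,z)=f\bigl(p,\lambda'_J+\gamma_JV_{J^-},z\bigr)-f(p,\lambda'_J,z).$$
This function is known before $J^+$ begins, and $|\Delta_J|\le2\|V_{J^-}\|$. The intervals $J$ with $t\in J^+$ are nested, so telescoping gives
$$f(p,\lambda_t,z)=\sum_{J:\,t\in J^+}\Delta_J(p,z).$$

At round $t$, the Player estimates each $\mathbf Q[\Delta_J(p,\cdot)]$ by the empirical mean over the $\nu$ rounds of $J^+$ that precede $t$, or by $0$ if $\nu=0$. She adds these estimates and plays a minimizer $p_t\in\Pi$ of their sum.

By (F1), given the history before $J^+$, the largest absolute error over $p\in\Pi$ of the estimate for $J$ has mean at most
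$$2\|V_{J^-}\|\sqrt{2\Lambda/\max\{\nu,1\}}.$$
Summed over $t\in J^+$, these bounds total at most $4\|V_{J^-}\|\sqrt{\Lambda|J|}$.

**Part III: Conclusion.** Given the past, $\langle\lambda_t,v_t\rangle$ has mean at most $F(p_t,\lambda_t)-h(\lambda_t)$. By (14), this is at most $4$ plus twice the largest error in the estimate of $F(\cdot,\lambda_t)$ on $\Pi$. Therefore
$$2\sum_{t\le T}\mathbb E\langle\lambda_t,v_t\rangle\le8T+16\sum_J\sqrt{\Lambda|J|}\ \mathbb E\|V_{J^-}\|\le8T+\sum_J\Bigl(\frac{\mathbb E\|V_{J^-}\|^2}R+64R\Lambda|J|\Bigr).$$
Now $\sum_J\|V_{J^-}\|^2\le\sum_{e<R}E_e$ and $\sum_J|J|\le2RT$. Substituting into (15) gives
$$T^2\,\mathbb E[d_T^2]\le16T+128R^2\Lambda T\le144R^2\Lambda T.$$
Hence $\mathbb E[d_T]\le12R\sqrt{\Lambda/T}$, and the bound on $\Lambda$ concludes the proof. ∎
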